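# Counterfactual Fairness and its Consequences in Every Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a decision policy is counterfactually fair depends on a structural causal model that data cannot identify. Known results on the costs of counterfactual fairness assume that counterfactuals are generic or noisy, and so do not bind an analyst who chooses the model. We determine what such an analyst can achieve. For continuous covariates and monotone utilities, the causal diagram decides among three regimes. With a single score whose only parent is the protected attribute, fairness can be Pareto efficient. In every other diagram with an affected covariate, and for almost every distribution, any policy that is fair in *any* compatible model is strongly Pareto dominated. If, in addition, each affected covariate has an unrecorded parent and the protected attribute has none, then for a topologically generic distribution, any policy that is fair in any compatible model ignores all affected covariates. The graphical conditions are sharp, and both negative results are stable under approximate fairness.

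## 1. Introduction

Suppose a college commits to admitting students in a way that is counterfactually fair, so that an applicant's chances would be the same had they belonged to another group (Kusner et al., 2017). To keep this commitment, the college must say what each applicant's test score would have been. Even unlimited experimental data leave that question open, so the college must choose a model.

Nilforoshan et al. (2022) showed that the commitment can be costly (see also Corbett-Davies et al., 2023). For almost every joint distribution of the counterfactuals, fair policies are strongly Pareto dominated. When an applicant could have received any counterfactual score, fair policies are lotteries. Fawkes and Evans (2023) proved that in almost every discrete structural model, only functions of non-descendants are counterfactually invariant. They asked which more general models admit other invariants.

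These results place their hypotheses on the part of the model that is not identified. In practice that part is chosen deliberately, often to be invertible or rank preserving, and informative fair rules then exist (Kusner et al., 2017; Plečko and Meinshausen, 2020; Zhou et al., 2024; cf. Generali Lince et al., 2026). Rosenblatt and Witter (2023) argue that freedom to choose the model makes counterfactual fairness essentially as permissive as demographic parity, which is compatible with efficiency. Silva (2024) replies that a rule satisfying parity can be unfair in the true model. Neither argument settles whether a favorable model, consistent with the diagram and the distribution, can remove the costs.

Here we answer that question. We take the *distribution* to be typical and allow *every* structural model that generates it. Suppose that some descendant of the protected attribute $A$ is recorded, that the parents of $A$ (if any) are recorded, and that utilities are monotone. The best that any model can offer is then as follows.

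| Diagram | Best case over all models |
|---|---|
| There is one recorded score, and its only parent is $A$ | A fair policy can be Pareto efficient |
| Any other diagram in which some recorded descendant has all its parents recorded | Fair policies can use descendants, but all are strongly Pareto dominated |
| Every recorded descendant has an unrecorded parent | Fair policies ignore $A$ and all its descendants |

The admissions diagram of Nilforoshan et al. lies in the last row. For a generic distribution on that diagram, no choice of structural equations yields a fair policy other than a lottery.

We set up the problem in Section 2 and construct favorable models in Section 3. Section 4 states the two main theorems and treats path-specific fairness. The proofs are in the Appendix.

## 2. Fair Decision Making with an Unidentified Model

### 2.1 Problem Setup

A *diagram* is a directed acyclic graph on a protected attribute $A$ and variables $V_1,\dots,V_n\in[0,1]$, indexed in topological order. The attribute takes values in a finite set $\mathcal A$ with at least two elements. The decision maker sees $X=(A,V_O)$, and we call these variables *recorded*. The others, which may be mediators or confounders, are *unrecorded*.

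Unless qualified, *descendant* means a $V_j$ that descends from $A$. The remaining $V_j$ are *baseline* variables, indexed by $B$.

A policy $d$ consists of measurable functions $d_a(v_O)\in[0,1]$, giving the probability of a positive decision $D=1$. It is *feasible* if $\mathbb E[d(X)]\le b$, for a budget $0<b<1$. It *uses* $V_j$ if some $d_a$ is not almost everywhere equal to a function of the other coordinates. A *baseline policy* is a function of the recorded baseline variables alone. When there are none, it is a lottery.

### 2.2 Networks and Models

A *network* $p$ assigns to each $V_j$ a strictly positive conditional density $p_j(v_j\mid w)$, where $w$ is the value of its parents. We call $p_j$ the *mechanism* of $V_j$. For $k\in\{0,1,\dots,\infty\}$, let $\mathcal P^k$ be the space of networks with $C^k$ mechanisms, under the $C^k$ topology. The conditional probabilities of $A$ given its parents are fixed throughout, and are at least some $e>0$.

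A *model* for $p$ consists of measurable structural equations $V_j=f_j(W_j,U_j)$, where $W_j$ denotes the parents of $V_j$. We require that $f_j(w,U_j)$ have density $p_j(\cdot\mid w)$ for every $w$. As usual, the exogenous variables, including those of $A$ and $D$, are independent. We impose nothing else.

We write $V(a)$ for the values obtained by setting $A=a$, and put $Y_a=d_a(V_O(a))$. The network determines the distribution of each $V(a)$. The model determines how they are coupled.

**Definition 1.** A policy is *$\varepsilon$-fair* in a model if, for all $a'\in\mathcal A$,
$$\mathbb E\,\big|\,\mathbb E[Y_{a'}\mid X]-d(X)\,\big|\le\varepsilon .$$
It is *fair* if it is $0$-fair.

For $\varepsilon=0$ this is counterfactual fairness as formulated by Nilforoshan et al. Approximate versions go back to Russell et al. (2017).

### 2.3 Typical Networks

A *perturbation* is a tuple of $C^k$ functions $\rho_j(v_j\mid w)$ that integrate to zero in $v_j$. A Borel set of networks is *shy* if some compactly supported probability measure on perturbations gives measure zero to all its translates. Subsets of shy sets are also called shy. Shy sets have empty interior and are closed under countable unions (Hunt et al., 1992).

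A property holds for *almost every* network if it fails only on a shy set. It holds for a *generic* network if it holds on a countable intersection of dense open sets. Nilforoshan et al. work with the first kind of notion, and Boeken et al. (2024) use the topological kind to study faithfulness.

## 3. Constructing Favorable Models

A utility $u$ assigns a policy the value $u(d)=\mathbb E[u(X)d(X)]$. We consider families $\mathcal U$ of utilities that rank individuals identically within each group, but may trade off groups differently. Each utility lies between two positive constants and has Lebesgue-null level sets. The family is *monotone* if its members are continuous and strictly increasing in each recorded $V_j$.

A policy is *strongly Pareto dominated* if a single feasible alternative is strictly better for every $u\in\mathcal U$. A feasible policy is *Pareto efficient* if no feasible alternative is as good for all $u$ and better for some.

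Let $J$ be the set of recorded descendants all of whose parents are recorded. A diagram is *single-score* if $O=\{j\}$ and the only parent of $V_j$ is $A$. The following is the familiar residual construction of Kusner et al. (2017) and Plečko and Meinshausen (2020).

**Proposition 1.** *If $J\neq\emptyset$, every network has a model in which some feasible, non-baseline policy is fair. Suppose further that the diagram is single-score, and that $\mathcal U$ is monotone and closed under adding non-negative group-specific constants. Then that policy can be taken to be Pareto efficient.*

*Proof.* Let $F_j$ be the conditional distribution function of $V_j$, and take $V_j=F_j^{-1}(U_j\mid W_j)$ with $U_j$ uniform. For $j\in J$, the rank $F_j(V_j\mid W_j)$ is a function of $X$ and equals $U_j$ under every setting of $A$. Admitting those whose rank exceeds $1-b$ is therefore feasible and fair.

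In the single-score case this policy admits those with $u(X)>\tau_A$, for some thresholds $\tau_a$. It is then the essentially unique feasible maximizer of the utility $u+\max_a\tau_a-\tau_A$. ∎

We show next that, for typical networks, no other choice of model relaxes these graphical conditions.

## 4. The Structure of Fair Policies Across Models

### 4.1 An Example

Consider two groups and two recorded scores, each with $A$ as its only parent and each uniform within groups. Let $b=\frac12$, and suppose the scores predict success differently in the two groups:
$$u(a_0,v)=1+v_1+2v_2,\qquad u(a_1,v)=1+2v_1+v_2 .$$
Admitting the top half of each group satisfies demographic parity. Given the first score, however, the chance of admission is $\frac14+\frac12v_1$ in one group, and $2v_1-\frac12$ truncated to $[0,1]$ in the other.

The distributions of these two chances are at Wasserstein-1 distance $\frac14$. By Lemma A.2, the decisions under $A=a_0$ and $A=a_1$ therefore differ for at least a quarter of applicants, in every model.

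### 4.2 Pareto Dominance in Every Model

The obstruction in the example is typical.

**Theorem 1.** *Suppose that some descendant is recorded, and that one of the following holds:*

1. *$\mathcal U$ is monotone and the diagram is not single-score;*
2. *every recorded $V_j$ is a descendant with a parent other than $A$.*

*Then the following is true for almost every $p\in\mathcal P^k$, and also for generic $p\in\mathcal P^k$. For each budget there exist $\varepsilon>0$ and constants $c_u>0$ such that, whenever a feasible policy $d$ is $\varepsilon$-fair in some model for $p$, some feasible policy $d^*$ satisfies*
$$u(d^*)\ge u(d)+c_u\qquad\text{for all }u\in\mathcal U .$$

The constants depend on neither the policy nor the model, and $A$ may have unrecorded parents.

The proof is in Appendix B. Undominated policies are threshold rules, which have finitely many parameters. Fairness in any model forces infinitely many moment identities on the network. We construct a family of perturbations along which these identities have only finitely many solutions for each choice of thresholds. Since the family has more parameters than there are thresholds, almost every member violates the identities for all thresholds at once.

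### 4.3 Lotteries in Every Model

Call $d$ a *fair limit* for $p$ if it is the weak limit of policies $d^m$ that are $\varepsilon_m$-fair in models for $p$, with $\varepsilon_m\to0$. The model may change with $m$. Weak convergence means that $\int d^m_a\varphi\to\int d_a\varphi$ for all integrable $\varphi$. Any policy that is fair in some model is a fair limit.

Let $S$ be the set of descendants that neither belong to $J$ nor descend from a member of $J$.

**Theorem 2.** *Suppose the parents of $A$ are recorded.*

1. *For generic $p\in\mathcal P^k$, the decision under any fair limit is independent of $(A,V_S)$ given $V_B$.*
2. *Suppose $J=\emptyset$. For generic $p\in\mathcal P^k$, the fair limits are exactly the baseline policies. Consequently, for every bounded utility and every budget,*
$$\lim_{\varepsilon\to0}\ \sup_{\text{models for }p}\ \ \sup_{d\text{ feasible, }\varepsilon\text{-fair}}u(d)\;=\;\max_{d\text{ feasible, baseline}}u(d).$$
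3. *If each recorded descendant has an unrecorded baseline parent, the conclusion of part 2 also holds for almost every $p\in\mathcal P^0$.*

By Proposition 1, the condition $J=\emptyset$ is necessary for fair limits to be baseline policies. Under that condition, the theorem gives a converse, valid in all models at once, to the observation of Kusner et al. that functions of non-descendants are fair.

In the admissions example of Nilforoshan et al., the only recorded $V_j$ is a test score, whose parents are unrecorded education and preparation. Those authors note that their lottery theorem fails if race shifts each score by a constant. Theorem 2 shows that every such escape requires an exceptional network.

The proof is in Appendix C. Its main step shows that a fair limit must give all groups the same admission rate, under intervention on $A$, in *every* network that shares the mechanisms of $J$. There are two ingredients. First, a generic mechanism for an unrecorded variable is so rigid that any invariance it permits survives replacing that mechanism. Second, an unrecorded variable can encode alternative mechanisms for its children, so those can be replaced as well.

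### 4.4 Path-Specific Fairness

Regard $D$ as a node whose parents are the recorded variables, and let $\Pi$ be a set of directed paths from $A$ to $D$. Path-specific fairness replaces $Y_{a'}$ in Definition 1 by the admission probability obtained when $a'$ is propagated only along $\Pi$.

**Proposition 2.** *Let $\Pi$ consist of all paths from $A$ to $D$ whose first edge lies in a given set, and suppose some path in $\Pi$ has more than one edge. Under its first hypothesis, Theorem 1 holds for path-specific fairness, for every budget that is not the probability of a union of groups.*

Some restriction on $\Pi$ is needed. Take $A\to V_1\to V_2$, with both scores recorded, and let $\Pi=\{A\to V_1\to V_2\to D\}$. Here $V_1$ is a recanting witness in the sense of Avin et al. (2005). Let the utilities be $1+v_1+v_2/10+\lambda_a$, with $\lambda_a\ge0$.

Consider the open set of two-group networks with $p_1(\cdot\mid a_0)<p_1(\cdot\mid a_1)$ on $[0.1,0.4]$ and the reverse inequality on $[0.6,0.9]$. Couple $V_1(a_0)$ and $V_1(a_1)$ maximally. Threshold $v_1+v_2/10$ at a value in $[0.2,0.4]$ for $a_0$ and at a value in $[0.7,0.9]$ for $a_1$.

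The second score then matters only where the applicant's own density of $V_1$ is the smaller one. There the coupling leaves $V_1$, and hence $V_2$, unchanged. These policies are thus path-specifically fair, and each is Pareto efficient for the budget it spends.

## 5. Discussion

The costs of counterfactual fairness do not typically come from a pessimistic choice of counterfactuals. Once the diagram and the distribution are fixed, the analyst's remaining freedom restores efficiency only in the single-score case. When every affected covariate has an unrecorded parent, that freedom generically gains nothing at all.

Our results have limits:

- They concern structural models with independent exogenous variables, and typicality refers to all mechanisms, including those of unrecorded variables. Special parametric families can lie in the exceptional sets.
- Theorem 1, like the dominance theorem of Nilforoshan et al., holds utilities fixed as the distribution varies. Theorem 2 applies to all utilities simultaneously.
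- We give no general rate in $\varepsilon$, and a substantial tolerance may permit useful policies.
- We do not know whether part 2 of Theorem 2 holds for almost every network without the extra hypothesis of part 3.

## References

Andrews, D. W. K. (2017). Examples of $L^2$-complete and boundedly-complete distributions. *Journal of Econometrics* 199.

Avin, C., Shpitser, I., and Pearl, J. (2005). Identifiability of path-specific effects. *IJCAI*.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Boeken, P., Forré, P., and Mooij, J. M. (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.

Cheridito, P. and Eckstein, S. (2023). Optimal transport and Wasserstein distances for causal models. arXiv:2303.14085.

Corbett-Davies, S., Gaebler, J., Nilforoshan, H., Shroff, R., and Goel, S. (2023). The measure and mismeasure of fairness. *JMLR* 24.

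Fawkes, J. and Evans, R. J. (2023). Results on counterfactual invariance. arXiv:2307.08519.

Generali Lince, M., Gaucher, S., Vie, J.-J., and Loiseau, P. (2026). Counterfactually fair regression via optimal transport. arXiv:2605.28251.

Hoover, D. N. and Keisler, H. J. (1984). Adapted probability distributions. *Transactions of the AMS* 286.

Hunt, B. R., Sauer, T., and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS* 27.

Kusner, M. J., Loftus, J., Russell, C., and Silva, R. (2017). Counterfactual fairness. *NeurIPS*.

Nilforoshan, H., Gaebler, J., Shroff, R., and Goel, S. (2022). Causal conceptions of fairness and their consequences. *ICML*. arXiv:2207.05302.

Plečko, D. and Meinshausen, N. (2020). Fair data adaptation with quantile preservation. *JMLR* 21.

Rosenblatt, L. and Witter, R. T. (2023). Counterfactual fairness is basically demographic parity. *AAAI*.

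Russell, C., Kusner, M. J., Loftus, J., and Silva, R. (2017). When worlds collide: integrating different counterfactual assumptions in fairness. *NeurIPS*.

Silva, R. (2024). Counterfactual fairness is not demographic parity, and other observations. arXiv:2402.02663.

Zhou, Z., Liu, T., Bai, R., Gao, J., Kocaoglu, M., and Inouye, D. I. (2024). Counterfactual fairness by combining factual and counterfactual predictions. *NeurIPS*.

## Appendix A. Constraints Shared by All Models

Define the *instability* of a policy by
$$\iota_p(d)=\inf_{\text{models for }p}\ \max_{a,a'}\ \mathbb E|Y_a-Y_{a'}| .$$
It is Lipschitz in $d$ for the $L^1$ norm.

**Lemma A.1.** *Let $d$ be $\varepsilon$-fair in a model. If $d$ takes values in $\{0,1\}$, then $\mathbb E|Y_a-Y_{a'}|\le\varepsilon/e$. If the parents of $A$ are recorded, then $\mathbb E(Y_a-Y_{a'})^2\le2\varepsilon/e$.*

*Proof.* Let $e_a=\Pr(A=a\mid U_1,\dots,U_n)$. This is a function of the parents of $A$, and $e_a\ge e$.

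If $d(X)\in\{0,1\}$, then $Y_{a'}-d(X)$ has a single sign given $X$. Therefore
$$\varepsilon\ge\mathbb E|Y_{a'}-d(X)|\ge\mathbb E\big[\mathbf 1_{A=a}|Y_{a'}-Y_a|\big]\ge e\,\mathbb E|Y_{a'}-Y_a| .$$

If the parents of $A$ are recorded, then $e_a$ is a function of $X$, so
$$\mathbb E[Y_a(Y_a-Y_{a'})]=\mathbb E\big[\mathbf 1_{A=a}\,e_a^{-1}d(X)\,(d(X)-Y_{a'})\big]\le\varepsilon/e .$$
Add the same inequality with $a$ and $a'$ exchanged. ∎

The next observation is the basic invariance behind adapted distributions (Hoover and Keisler, 1984). Cheridito and Eckstein (2023) study related couplings on graphs.

**Lemma A.2.** *Let $R\subseteq\{1,\dots,n\}$ contain the parents, other than $A$, of each of its members. Put $g_a(v_R)=\mathbb E[Y_a\mid V_R(a)=v_R]$, which depends only on $p$ and $d$. In every model,*
$$\mathbb E\big|g_a(V_R(a))-g_{a'}(V_R(a'))\big|\le\mathbb E|Y_a-Y_{a'}| .$$
*In particular, if $\iota_p(d)=0$, the distribution of $g_a(V_R(a))$ does not depend on $a$.*

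*Proof.* The variables $U_R$ determine $V_R(a)$ and are independent of the other exogenous variables. Hence $g_a(V_R(a))=\mathbb E[Y_a\mid U_R]$. Apply Jensen's inequality. ∎

**Lemma A.3.** *For all $d$, $\;|\iota_p(d)-\iota_{p'}(d)|\le n\max_j\|p_j-p_j'\|_\infty$.*

*Proof.* Given a model for $p$, keep $y=f_j(w,U_j)$ with probability $\min\{1,p_j'(y\mid w)/p_j(y\mid w)\}$. Otherwise redraw it from the density proportional to $(p_j'-p_j)_+$, using fresh noise. This gives a model for $p'$.

For each $w$, a redraw has probability at most $\frac12\|p_j-p'_j\|_\infty$. Each $V(a)$ therefore changes with probability at most $\frac n2\max_j\|p_j-p_j'\|_\infty$. The claim follows by symmetry. ∎

## Appendix B. Proofs of Theorem 1 and Proposition 2

### B.1 Finite-Dimensional Families of Policies

Call a policy *exposed* if one of the following holds:

- **(a)** It uses a descendant that has a parent other than $A$.
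- **(b)** For some $a$, and some $V_j$ whose only parent is $A$, we have $d_a=\mathbf 1\{v_j>\sigma(v_{-j})\}$. Here the distribution of $\sigma$ under Lebesgue measure has infinitely many support points in $(0,1)$.

**Proposition B.1.** *Let $\theta\mapsto d^\theta$ be a Lipschitz map from $[0,1]^s$ into policies with the $L^1$ norm. For almost every $p\in\mathcal P^k$, and for generic $p$, every exposed $d^\theta$ has $\iota_p(d^\theta)>0$.*

*Proof.* We construct countably many probes, show that each exposed policy is detected by one of them, and then treat one probe at a time.

**Probes.** A probe consists of a group $a$, a directed path $A\to j_1\to\dots\to j_m=j$, and smooth perturbations $\rho_{l,i}$ of the mechanism of $j_l$, for $i=0,\dots,s$. We require $\rho_{1,i}$ to vanish unless $A=a$.

Let $R$ consist of all indices other than $j$ and its descendants. Evaluating the perturbations at $A=a$, put
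$$\gamma_i=\int d_a\,\rho_{m,i}\,dv_j .$$
The probe *detects* $d$ if:

1. $d$ uses no strict descendant of $V_j$;
2. $\gamma_i\gamma_{i'}=0$ a.e. whenever $i\ne i'$;
3. $\gamma_i^2\prod_{l<m}\rho_{l,i_l}$ vanishes a.e. unless every $i_l$ equals $i$, in which case it is non-negative and not a.e. zero.

These are finitely many closed or open conditions on $d\in L^1$. The set $\Theta$ of parameters detected by a given probe is therefore $\sigma$-compact.

**Every exposed policy is detected.** Suppose (a) holds. Let $j$ be the last used descendant having a parent other than $A$. Condition 1 then holds. Choose $a$, and a rational polynomial $\chi$ of integral zero, such that $\gamma=\int d_a\chi(v_j)\,dv_j$ is not a.e. zero. Choose any path from $A$ to $j$.

Pick $s+1$ interior density points of $\{\gamma\ne0\}$ that differ from one another in every coordinate. In each coordinate $h$, surround them by disjoint closed intervals with rational endpoints. Let $\psi_{h,i}(v_h)$ be smooth, positive inside the $i$th interval and zero elsewhere. Let $\phi_{h,i}(v_h)$ be smooth with integral zero, equal to one on the $i$th interval and to zero on the other intervals.

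If $m\ge2$, take
$$\rho_{1,i}=\mathbf 1_{A=a}\,\phi_{j_1,i},\qquad \rho_{l,i}=\psi_{j_{l-1},i}\,\phi_{j_l,i}\quad(1<l<m),\qquad \rho_{m,i}=\psi_{j_{m-1},i}\,\chi(v_j).$$
If $m=1$, take $\rho_{1,i}=\mathbf 1_{A=a}\,\psi_{h,i}\,\chi(v_j)$, where $V_h$ is another parent of $V_j$. Conditions 2 and 3 follow from the choice of intervals and the identity $\phi_{h,i'}\psi_{h,i}=\mathbf 1_{i=i'}\psi_{h,i}$.

Suppose (b) holds and (a) fails. Condition 1 again holds. Take $m=1$ and $\rho_{1,i}=-\mathbf 1_{A=a}\psi_i'(v_j)$. Here the $\psi_i$ are smooth bumps on disjoint rational intervals in $(0,1)$ around support points of $\sigma$. Then $\gamma_i=\psi_i(\sigma)$, and conditions 2 and 3 hold.

Fixing one choice of smooth functions for each choice of intervals, we have used countably many probes.

**Finitely many solutions.** Fix a probe and a group $a'\ne a$. Let $\mathcal E$ be the set of networks for which some $\theta\in\Theta$ satisfies
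$$\int\Big(\int d^\theta_a\,p_j\,dv_j\Big)^{r}\prod_{h\in R}p_h\,dv_R\,\bigg|_{A=a}=\int\Big(\int d^\theta_{a'}\,p_j\,dv_j\Big)^{r}\prod_{h\in R}p_h\,dv_R\,\bigg|_{A=a'}\tag{1}$$
for all even $r\ge2$. By Lemma A.2, $\mathcal E$ contains every network under which some detected $d^\theta$ has zero instability.

Since $\Theta$ is $\sigma$-compact, $\mathcal E$ is a countable union of closed sets. It suffices to show that $\mathcal E$ is shy, because those closed sets are then nowhere dense.

For $t\in\mathbb R^{s+1}$, define the perturbation
$$\rho(t)=\sum_{i=0}^s\Big(t_i\,\rho_{m,i}+t_i^2\sum_{l<m}\rho_{l,i}\Big),$$
where each term is added to its own mechanism. Fix any $p^0$ in the affine hull of $\mathcal P^k$. We show that $\{t:p^0+\rho(t)\in\mathcal E\}$ is Lebesgue null. We may assume that the mechanisms of $p^0$ off the path are positive, since the set is otherwise empty.

At $p^0+\rho(t)$, the difference of the two sides of (1) is a polynomial $\Phi_r(t;\theta)$. Its coefficients are Lipschitz functions of $\theta\in\Theta$. The left side has degree at most $N=r+2(m-1)$. The right side has smaller degree, because its mechanism for $j_1$ is unperturbed. By conditions 2 and 3, the part of $\Phi_r$ of degree $N$ is
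$$\sum_{i=0}^s c_{r,i}(\theta)\,t_i^{N},\qquad c_{r,i}(\theta)>0.\tag{2}$$

Let $t\in\mathbb C^{s+1}$ be non-zero. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large even $N$ with $\operatorname{Re}t_i^N>0$ for every non-zero $t_i$. So the forms (2) have no common non-zero root.

For each $\theta\in\Theta$, it follows that the common complex zeros of the $\Phi_r(\cdot\,;\theta)$ form a bounded set. Indeed, a limit direction of an unbounded sequence of zeros would be a root of every form (2). A bounded complex affine variety is finite.

**Varying the parameter.** Suppose $t$ is a real common zero for some $\theta\in\Theta$. As the variety is finite, each $t_i$ is algebraic over the field generated by the coefficients of the $\Phi_r(\cdot\,;\theta)$. It is a simple root of its minimal polynomial.

Clearing denominators, we find that $t_i$ is a simple root of some $P_i(\cdot\,;\theta)$ whose coefficients are integer polynomials in the coefficients of the $\Phi_r$. There are only countably many such expressions $P_i$, and their coefficients are Lipschitz in $\theta$.

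For a fixed tuple $(P_0,\dots,P_s)$, consider the pairs $(\theta,t)$ for which each $t_i$ is a simple root of $P_i(\cdot\,;\theta)$. By the mean value theorem, this set is locally the graph of a Lipschitz function of $\theta$. The relevant $t$ thus lie in countably many Lipschitz images of subsets of $\mathbb R^s$, and these are null in $\mathbb R^{s+1}$.

The distribution of $\rho(t)$, for $t$ uniform on $[0,1]^{s+1}$, therefore witnesses that $\mathcal E$ is shy. ∎

### B.2 Proof of Theorem 1

For $\theta\in[0,1]^{\mathcal A}$, let $d_a^\theta$ be the indicator of the upper level set of $u(a,\cdot)$ with Lebesgue measure $\theta_a$. Up to null sets, these *threshold policies* do not depend on $u\in\mathcal U$. The level sets are nested, so $\theta\mapsto d^\theta$ is Lipschitz.

**Non-trivial threshold policies are exposed.** Suppose $0<\theta_a<1$ for some $a$. Under hypothesis 2, condition (a) is immediate.

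Under hypothesis 1, $u(a,\cdot)$ equals its threshold at some interior point. By continuity and strict monotonicity, $d_a^\theta$ uses every recorded $V_j$. If (a) fails, a recorded descendant $V_j$ has $A$ as its only parent. Since the diagram is not single-score, some other $V_h$ is recorded. Near the interior point, the cutoff $\sigma$ for $v_j$ is continuous and strictly decreasing in $v_h$. Hence (b) holds.

**A uniform bound on instability.** Fix $p$ satisfying the conclusion of Proposition B.1, and fix a budget. Suppose $\mathbb E[d^\theta(X)]=b$ and $\iota_p(d^\theta)=0$. Then $\mathbb E[Y_a]$ does not depend on $a$. Since $0<b<1$, every $\theta_a$ lies in $(0,1)$, so $d^\theta$ is exposed, a contradiction.

By compactness, there is $\delta>0$ such that $\iota_p\ge\delta$ on all threshold policies that exhaust the budget.

**A uniform gain.** Put $\varepsilon=e\delta/2$, and let $d$ be feasible and $\varepsilon$-fair in some model. Choose $\lambda\in[0,1)$ so that $d^+=d+\lambda(1-d)$ exhausts the budget. Let $d^*$ be the threshold policy with the same admission rate as $d^+$ in each group.

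Write $\Delta=\mathbb E|d^*(X)-d(X)|$. In the same model, $d^*$ is $(\varepsilon+2\Delta/e)$-fair. Lemma A.1 gives $\delta\le(\varepsilon+2\Delta/e)/e$, so $\Delta\ge\Delta_0:=e^2\delta/4$.

For $u\in\mathcal U$, let $\tau_a$ be the thresholds of $d^*$. Then
$$u(d^*)-u(d)=\mathbb E\big[u\,|d^+-d|\big]+\mathbb E\big[|u-\tau_A|\,|d^*-d^+|\big].$$
If $\mathbb E|d^+-d|\ge\Delta_0/2$, the first term is at least $\Delta_0\inf u/2$.

Otherwise $\mathbb E|d^*-d^+|\ge\Delta_0/2$. Since $u(X)$ has no atoms, there is $\eta>0$ such that $\Pr(|u-\tau_A|\le\eta)\le\Delta_0/4$ for all choices of thresholds. The second term is then at least $\eta\Delta_0/4$. Let $c_u$ be the smaller of the two bounds. ∎

### B.3 Proof of Proposition 2

Fix a group $a$. Delete each edge $A\to V_j$ outside the given set, and freeze $A=a$ in the corresponding mechanism. The reduced diagram has a recorded descendant and is not single-score. The reduction is a coordinate projection of networks, so it pulls back shy sets to shy sets and nowhere dense sets to nowhere dense sets.

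A model for $p$ induces a model for the reduced network. For a member of group $a$, its worlds $V(a')$ give the path-specific covariates. In world $a'$, the decision follows $d_{a'}$ if the edge $A\to D$ lies in $\Pi$, and follows $d_a$ otherwise. Let $\iota^a(d)$ be the instability of this reduced policy.

If $d$ is binary and path-specifically $\varepsilon$-fair, the first argument of Lemma A.1 and the triangle inequality give $\iota^a(d)\le2\varepsilon/e$.

Apply Proposition B.1 to the reduced threshold policies, for each $a$. By the restriction on $b$, every threshold policy that exhausts the budget has $0<\theta_a<1$ for some $a$. Its reduction at that $a$ is exposed, as in Section B.2. Thus $\max_a\iota^a$ is bounded away from zero on these policies. The last step of Section B.2 now applies, with $\delta$ halved. ∎

## Appendix C. Proof of Theorem 2

### C.1 Rigid Mechanisms

Call a mechanism $\kappa(y\mid w)$ *$L$-rigid* if it has the following property. Let $g,g'$ be polynomials of degree at most $L$, and suppose $g$ has the same distribution under $\kappa(\cdot\mid w)$ as $g'$ has under $\kappa(\cdot\mid w')$. Then $g=g'$, and either $g$ is constant or $w=w'$.

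**Lemma C.1.** *For each $L$, every polynomial mechanism is a $C^\infty$ limit of $L$-rigid polynomial mechanisms.*

*Proof.* Let $\kappa$ be the given mechanism, and put $s=2(L+1)+2n$. Let $\Omega$ be the set of tuples $(g,g',w,w')$ with $g$ non-constant and $(g,w)\ne(g',w')$. It is semialgebraic of dimension at most $s$.

Let $E$ be the finite-dimensional space of perturbations $\rho(y\mid w)$ that are polynomial of degree at most $L(2s+3)$ in $y$ and affine in the continuous parents. If $A$ is a parent, we allow arbitrary dependence on it.

For a tuple in $\Omega$ and a polynomial $\varphi$ of degree at most $2s+3$, define
$$T_\varphi(\rho)=\int\varphi(g(y))\,\rho(y\mid w)\,dy-\int\varphi(g'(y))\,\rho(y\mid w')\,dy .$$
We claim that the $T_\varphi$ span a space of functionals on $E$ of dimension at least $s+1$.

If $w\ne w'$, then $\rho(\cdot\mid w)$ and $\rho(\cdot\mid w')$ can be chosen independently. So $T_\varphi$ vanishes on $E$ only if $\varphi\circ g$, and hence $\varphi$, is constant. The claim follows in this case.

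If $w=w'$, then $g\ne g'$, and $T_\varphi$ vanishes on $E$ only if $\varphi\circ g-\varphi\circ g'$ is constant. Choose $s+2$ points $y_i$ near a point where $g\ne g'$ and $g$ has non-zero derivative. The values $g(y_i)$ are then distinct from one another and from all the $g'(y_l)$. By interpolation, $\varphi\circ g-\varphi\circ g'$ can take arbitrary values at the $y_i$. These functions therefore span at least $s+1$ dimensions modulo constants, which proves the claim.

For each tuple, the $\rho\in E$ such that $T_\varphi(\kappa+\rho)=0$ for all $\varphi$ thus form an affine space of codimension at least $s+1$, or the empty set. The dimension of a semialgebraic family is at most that of its base plus that of its largest fiber, and projection does not raise dimension (Bochnak et al., 1998). The union of these affine spaces over $\Omega$ therefore has dimension less than $\dim E$. For any small $\rho$ outside it, $\kappa+\rho$ is positive and $L$-rigid. ∎

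### C.2 Transferring Parity to Other Networks

For networks $p$ and $q$, let $[p,q]$ be the network that uses $p_j$ for $j\in J$ and $q_j$ otherwise. Define
$$\operatorname{gap}(q,d)=\max_{a,a'}\big|\mathbb E_q[Y_a]-\mathbb E_q[Y_{a'}]\big| .$$

**Lemma C.2.** *Let $p^0$ and $q$ be polynomial networks. Arbitrarily $C^\infty$-close to $p^0$ there is a network $p^*$ such that $\iota_{p^*}(d^m)\to0$ implies $\operatorname{gap}([p^*,q],d^m)\to0$.*

*Proof.* **The network.** Let $r$ bound the degree of every $p_j^0$ and $q_j$ in each variable. Put $N=nr+1$ and $L=N2^{n+1}$. Let $K$ be the set of recorded descendants outside $J$, and choose an unrecorded parent $h(j)$ for each $j\in K$. For small $\delta>0$, set
$$p_j^*=p_j^0+\delta\,v_{h(j)}^{N2^j}\,(q_j-p_j^0),\qquad j\in K .$$
For other recorded variables, set $p^*_j=p_j^0$. For unrecorded variables, let $p_j^*$ be an $L$-rigid mechanism close to $p_j^0$.

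**Eliminating variables.** Given $d$, start from $g_a^n=d_a$. Obtain $g_a^{j-1}(v_1,\dots,v_{j-1})$ from $g_a^j$ as follows, evaluating mechanisms at $A=a$.

- If $V_j$ is a recorded descendant, integrate $v_j$ against $p^*_j$.
- If $V_j$ is a recorded baseline variable, integrate $v_j$ against $q_j$.
- If $V_j$ is unrecorded, apply in the variable $v_j$ the linear functional defined by
$$\Lambda_w\big(y^{N\ell+i}\big)=\delta^{-|\ell|}\int y^i\,q_j(y\mid w)\,dy,\qquad0\le i<N,\quad0\le\ell<2^{n+1}.$$

Here $w$ is the value of the parents of $V_j$, and $|\ell|$ is the number of ones in the binary expansion of $\ell$. Note that $\Lambda_w(1)=1$.

Downward induction shows that these steps are well defined, and that
$$g_a^j=\sum_{I\subseteq K\cap\{j+1,\dots,n\}}\ \Bigg(\prod_{i\in I:\ h(i)\le j}\delta\,v_{h(i)}^{N2^i}\Bigg)\int d_a\prod_{i>j}\kappa_i^I\ dv_{j+1}\cdots dv_n,\tag{3}$$
where
$$\kappa_i^I=\begin{cases}q_i-p_i^0,& i\in I,\\ p_i^0,& i\in J\cup(K\setminus I),\\ q_i,&\text{otherwise.}\end{cases}$$

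For recorded $V_j$, the induction step follows from the definition of $p^*_j$. For unrecorded $V_j$, the policy does not involve $v_j$, so each integral in (3) is a polynomial in $v_j$ of degree less than $N$. The part of its prefactor involving $v_j$ is $\delta^{|\ell|}v_j^{N\ell}$, with $\ell=\sum_{i\in I:\,h(i)=j}2^i$. The functional $\Lambda_w$ removes this factor and integrates the rest against $q_j$, as required.

By (3), the $g_a^j$ are bounded uniformly in $d$. Summing over $I$ at $j=0$ gives $g_a^0=\mathbb E_{[p^*,q]}[Y_a]$.

**Each step preserves approximate invariance.** Fix $a$, $a'$ and a model for $p^*$, and put
$$E_j=\mathbb E\big|g_a^j(V(a))-g_{a'}^j(V(a'))\big| .$$
We show that, for every $\eta>0$,
$$E_{j-1}\le\eta+C_\eta E_j,\tag{4}$$
where $C_\eta$ depends on neither the policy nor the model. Given $U_{<j}=(U_1,\dots,U_{j-1})$, the earlier variables are determined in both worlds, and $V_j(a)$ has density $p_j^*(\cdot\mid W_j(a))$.

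For a recorded descendant, the elimination step is conditional expectation given $U_{<j}$. Hence $E_{j-1}\le E_j$.

For a recorded baseline variable, the step multiplies by $(q_j/p^*_j)(V_j\mid W_j)$ before taking that conditional expectation. This factor is bounded and is the same in both worlds, so (4) holds.

For an unrecorded variable, consider tuples $(g,g',w,w')$ in which $g$ and $g'$ are polynomials of degree less than $L$ that obey the uniform bound. These tuples form a compact set. Let $\omega$ be the Wasserstein-1 distance between the distribution of $g$ under $p_j^*(\cdot\mid w)$ and that of $g'$ under $p_j^*(\cdot\mid w')$.

Both $\omega$ and $|\Lambda_wg-\Lambda_{w'}g'|$ are continuous in the tuple. By rigidity and $\Lambda_w(1)=1$, the second vanishes wherever the first does. Compactness gives
$$|\Lambda_wg-\Lambda_{w'}g'|\le\eta+C_\eta\,\omega .$$
Apply this to $g=g_a^j(V_{<j}(a),\cdot)$ and $g'=g_{a'}^j(V_{<j}(a'),\cdot)$, with $w=W_j(a)$ and $w'=W_j(a')$. Given $U_{<j}$, the model supplies a coupling of the two distributions. Thus $\mathbb E[\omega]\le E_j$, which proves (4).

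Finally, $E_n=\mathbb E|Y_a-Y_{a'}|$. Applying (4) $n$ times shows that $E_0\to0$ along any sequence of policies and models with $E_n\to0$. ∎

**Proposition C.3.** *For generic $p\in\mathcal P^k$, the following holds. If $\iota_p(d^m)\to0$ and $d^m\to d$ weakly, then $\operatorname{gap}([p,q],d)=0$ for every $q\in\mathcal P^0$.*

*Proof.* Fix a polynomial network $q$ and $\eta>0$. Let $\mathcal O(q,\eta)$ be the set of $p$ for which there is $\beta>0$ such that $\iota_p(d)<\beta$ implies $\operatorname{gap}([p,q],d)\le\eta$.

The gap is continuous in $p$, uniformly in $d$. By Lemma A.3, so is the instability. Each $p^*$ of Lemma C.2 is therefore an interior point of $\mathcal O(q,\eta)$. Polynomial networks are dense in $\mathcal P^k$, so the interior of $\mathcal O(q,\eta)$ is dense.

Intersect these interiors over rational $\eta>0$ and a countable dense set of polynomial $q$. The conclusion follows because the gap is weakly continuous in $d$ and continuous in $q$. ∎

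### C.3 Policies That Satisfy Parity in All Networks

Fix distinct groups $a_0,a_1$. Consider mechanisms for the descendants that depend on the baseline variables only through a subvector $z$. We say that they *transmit* if, for every descendant $V_l$,
$$m_l(z):=\mathbb E[V_l(a_0)-V_l(a_1)\mid z]\neq0\quad\text{for a.e. }z .$$

**Lemma C.4.** *Fix a subvector $z$, and set the other baseline variables to zero. For almost every $p\in\mathcal P^0$, the resulting mechanisms transmit.*

*Proof.* Fix $l$, choose a path $A\to j_1\to\dots\to j_m=l$, and put $c(y)=2y-1$. Perturb the mechanism of $j_1$ by $t\,\mathbf 1_{A=a_0}c(v_{j_1})$. Perturb that of each later $j_i$ by $t\,c(v_{j_{i-1}})c(v_{j_i})$.

For each $z$, $m_l(z)$ is a polynomial in $t$. Its coefficient of $t^m$ is the integral of $v_l\,c(v_l)\prod_{i<m}c(v_{j_i})^2$ against the mechanisms of the off-path descendants preceding $l$. This is positive on any line that meets $\mathcal P^0$.

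By Fubini's theorem, for almost every $t$ we have $m_l\ne0$ a.e. The exceptional set is Borel, because the measure of $\{m_l=0\}$ is upper semicontinuous in $p$. It is therefore shy. ∎

**Lemma C.5.** *Fix transmitting mechanisms, a set $T$ of descendants, and bounded functions $f_a(z,v_T)$. Suppose that, whenever the mechanisms of $T$ are replaced by arbitrary positive continuous ones, $\mathbb E[f_a(z,V_T(a))\mid z]$ does not depend on $a$, for a.e. $z$. Then all the $f_a$ agree a.e. with one function of $z$.*

*Proof.* First give the members of $T$ densities that ignore their parents. Products of such densities span a dense subspace of $L^1$, so the $f_a$ agree a.e. Call this function $f$.

Suppose $f$ uses a member of $T$, and let $j$ be the first. Choose a parent $V_l$ of $V_j$ that is a descendant. If there is none, then $A$ is a parent, and we read $V_l$ as $\mathbf 1_{A=a_0}$, with $m_l=1$.

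Keep the mechanisms preceding $j$. Give $V_j$ the mechanism $1+v_l\chi(v_j)$, where $\chi$ is small and continuous with integral zero. Give the later members of $T$ densities $\mu_i$ that ignore their parents. The hypothesis yields
$$m_l(z)\int f\,\chi(v_j)\prod_{i\in T,\ i>j}\mu_i(v_i)\,dv_T=0\quad\text{for a.e. }z .$$
Letting $\chi$ and the $\mu_i$ range over countable dense sets shows that $f$ does not use $V_j$, a contradiction. ∎

### C.4 Proof of Parts 1 and 2

Let $p$ satisfy Proposition C.3, and let $d$ be a fair limit. By Lemma A.1, the instabilities of the approximating policies tend to zero. Hence $\operatorname{gap}([p,q],d)=0$ for all $q$.

Put $f_a(v_B,v_S)=\mathbb E_p[Y_a\mid V_B=v_B,\ V_S(a)=v_S]$. The set $B\cup S$ is disjoint from $J$ and contains the parents, other than $A$, of its members. So the mean of $f_a$ is independent of $a$ under arbitrary mechanisms for $B\cup S$.

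Varying product densities on the baseline variables shows that the same holds conditionally on $z=v_B$. Transmitting mechanisms exist by Lemma C.4. Lemma C.5, with $T=S$, then gives $f_a=f(v_B)$. Since $f_a(V_B,V_S)=\Pr(D=1\mid A=a,V_B,V_S)$, this proves part 1.

If $J=\emptyset$, then $S$ contains all descendants, so $d_a(v_O)=f(v_B)$ a.e. Thus $d$ is a baseline policy. Conversely, baseline policies are fair in every model.

For the limit formula, take feasible $\varepsilon_m$-fair policies, with $\varepsilon_m\to0$, whose utilities approach the left side. A subsequence converges weakly. Its limit is a feasible baseline policy with the limiting utility. The reverse inequality is immediate. ∎

### C.5 Proof of Part 3

Let $H$ index the unrecorded baseline variables, and let $z$ denote the recorded ones. Let $K$ be the set of recorded descendants, and choose a parent $h(j)\in H$ for each $j\in K$.

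For $t\in[0,1]$, write $p_j[t]$ for the mechanism obtained by setting every variable in $H$ to $t$. Let $P_t$ be the product of the $p_j[t]$ over all descendants. We regard it as an $L^2$ function of $a$, $z$ and the descendants. Below, products over $j\notin K$ run over the unrecorded descendants.

Call $p$ *rich* if the closed linear span of the $P_t$ contains
$$\prod_{j\in K}q_j\prod_{j\notin K}p_j[0]\tag{5}$$
for all continuous mechanisms $q_j$ that do not involve $H$. This is a completeness condition, akin to those whose typicality is studied by Andrews (2017). It is Borel, since it can be checked on countably many $q$, and the distance from (5) to the span is upper semicontinuous in $p$.

**Almost every network is rich.** Take a countable dense set of perturbations of the mechanisms in $K$ that do not involve $H$. List it as $\zeta^1,\zeta^2,\dots$, with each member appearing infinitely often. Put
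$$\eta_m=\frac1{m(1+\|\zeta^m\|_\infty)},$$
and choose an integer $M_m\ge m^2(2/\eta_m)^{2n}$.

Inside $(\frac1{m+1},\frac1m)$, place $M_m$ disjointly supported tent functions $\beta_{m,i}$ of height one, with peaks at points $t_{m,i}$. Using independent uniform signs $\xi_{m,i,j}$, define
$$\rho_j=\sum_{m,i}\eta_m\,\xi_{m,i,j}\,\beta_{m,i}(v_{h(j)})\,\zeta_j^m,\qquad j\in K .$$
The terms have disjoint supports, and those of stage $m$ have norm at most $1/m$. So $\rho$ is a continuous perturbation that depends continuously on the signs. Its distribution therefore has compact support.

Fix any $p^0$ in the affine hull of $\mathcal P^0$, and let $p=p^0+\rho$. The average
$$Q_m=\frac1{M_m}\sum_{i=1}^{M_m}P_{t_{m,i}}\prod_{j\in K}\Big(1+\frac{\xi_{m,i,j}}{\eta_m}\Big)$$
lies in the span of the $P_t$. Its summands are independent, with norms at most $C(2/\eta_m)^n$. Hence $\mathbb E\|Q_m-\mathbb EQ_m\|^2\le C^2/m^2$, and $Q_m-\mathbb EQ_m\to0$ almost surely.

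Since $\mathbb E[(1+\xi/\eta)(x+\eta\xi y)]=x+y$ for a uniform sign $\xi$,
$$\mathbb EQ_m=\frac1{M_m}\sum_i\ \prod_{j\in K}\big(p_j^0[t_{m,i}]+\zeta_j^m\big)\prod_{j\notin K}p_j^0[t_{m,i}].$$
Along the indices with $\zeta^m=\zeta$, this converges to (5) with $q_j=p_j^0[0]+\zeta_j$. Such $q$ are dense, so $p$ is rich almost surely. The networks that are not rich therefore form a shy set.

**Conclusion.** By Lemma C.4, almost every $p$ is rich and has transmitting mechanisms $p[0]$. Let $d$ be a fair limit for such a network.

Apply Lemma A.1, and Lemma A.2 with $R=B$, to the approximating policies. Passing to the weak limit shows that $g_a(v_B)=\mathbb E[Y_a\mid V_B=v_B]$ is independent of $a$ almost everywhere.

For bounded $\varphi$, the integral $\int\varphi(z)(g_a-g_{a'})\,dz$ is continuous in $v_H$, because $d$ does not involve $v_H$. It therefore vanishes at every point $v_H=(t,\dots,t)$.

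At these points the integral is a fixed bounded linear functional of $P_t$. By richness, that functional also vanishes at every product (5). This is the hypothesis of Lemma C.5 with $T=K$ and $f_a=d_a$. Hence $d$ is a baseline policy, and the limit formula follows as in Section C.4. ∎
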